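# Sharp Limits on the Local Rate of Douglas–Rachford Splitting for Huber Kalman Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jonker, Aravkin, Burke, Pillonetto and Webster solve robust smoothing problems by Douglas–Rachford splitting and prove local linear convergence. We ask whether the rate can be made independent of the horizon $N$. The setting is Huber process and measurement losses with threshold ratio $r$, unit noise scales, and constant step sizes.

For the scalar model with pole $0<g<1$ we answer this for every $r$. If $r<1/(1-g)$, one minus the worst-case convergence factor has order $g^{2\min(N,L)}$, where $L$ is a survival time of $r$ under a tent map. For larger $r$ the rate is uniform in $N$. The exponentially slow thresholds form a null set of Hausdorff dimension $\log2/\log(1/g)$ when $g\le1/2$, and they contain an interval when $g>1/2$. The smallest one is given by the Thue–Morse product. Apart from countably many thresholds, the same set decides the behavior on contaminated Gaussian data, where the slowdown is almost surely polynomial.

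For stable single-output models with rank-one process covariance and infinite impulse response, the supremum of the slow thresholds is exactly the $\ell_1$ norm of that response. For the singular constant-velocity model, every $r>0.7$ is exponentially slow.

## 1. Introduction

Many tracking and time series problems use a linear state-space model in which one source of error drives all the states:

$$
x_k=Gx_{k-1}+q\,u_k,\qquad y_k=Hx_k+t_k,\qquad k=1,\dots,N. \tag{1}
$$

Here $x_k\in\mathbb R^n$ and $x_0=0$, while the observations $y_k$ and the normalized residuals $u_k,t_k$ are scalars. The process covariance $qq^T$ is singular when $n>1$.

**Robust Smoothing by Splitting.** Let $\rho_\kappa$ be the Huber loss, whose derivative $\psi_\kappa$ clips its argument to $[-\kappa,\kappa]$. Put $z=(u,t,x)$ and write (1) as $Az=\hat w$. The robust smoother of Jonker et al. [1] solves

$$
\min_z\ \rho(z)=\sum_{k=1}^N\rho_r(u_k)+\rho_1(t_k)\quad\text{s.t. } Az=\hat w. \tag{2}
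$$

Their algorithm uses the projection $P$ onto the constraint set:

$$
z^{j+1}=P(z^j-\tau\zeta^j),\qquad
\zeta^{j+1}=\operatorname{prox}_{\sigma\rho^*}\big(\zeta^j+\sigma(2z^{j+1}-z^j)\big). \tag{3}
$$

We assume throughout that $\tau,\sigma>0$ and $\tau\sigma\le1$. Equality gives classical Douglas–Rachford splitting (DRS). The pairs $\eta^j=(z^j,\zeta^j)$ converge to a point of the primal-dual solution set $\mathcal S$ [3, 4]. We measure the speed by the *gap*

$$
\gamma(y)=1-\sup_{\eta^0}\ \limsup_{j\to\infty}\ \operatorname{dist}(\eta^j,\mathcal S)^{1/j},
\qquad \Gamma_N=\inf_{y\in\mathbb R^N}\gamma(y).
$$

An iteration costs $O(N)$ operations, and each further digit costs on the order of $1/\gamma$ iterations.

**Dependence on the Horizon.** The convergence theorem of [1] gives a linear rate for each instance, and [1, 2] describe that rate as independent of conditioning. The natural strengthening is $\inf_N\Gamma_N>0$, which would give linear cost per digit. Whether this holds is a delicate matter even for

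$$
x_k=gx_{k-1}+u_k,\qquad y_k=x_k+t_k,\qquad 0<g<1. \tag{4}
$$

The matrix $A$ of this model does not involve $r$, and its condition number is at most $\sqrt6$. Take $g=1/3$. For $r=1.24$ and for $r=1.26$, the gap is bounded below uniformly in the horizon and the data. For $r=1.25$, the worst-case gap has order $9^{-N}$.

**Contribution.** We determine $\Gamma_N$ for (4), up to factors independent of $N$, for every $g$ and $r$. We describe the set of slow thresholds and show that tuning the constant step sizes cannot remove the exponential iteration count. For stable models (1) with infinite impulse response, we find the exact point beyond which all thresholds have a uniform rate. We also treat the constant-velocity model, and model (4) with random data.

Section 2 reviews earlier rate results. Section 3 expresses the gap through the outlier pattern of the solution. Section 4 solves the scalar problem, Section 5 covers singular models, and Section 6 covers random data. The longer proofs are collected in the Appendix.

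## 2. Related Work

**Rates for a single instance.** Local linear convergence for piecewise linear-quadratic problems follows from metric subregularity [6, 7]; see [8] for recent conic results. Demanet and Zhang [9] and Liang, Fadili and Peyré [10] compute local rates from the active structure at a solution. Lemma 3.1 adapts the two-dimensional reduction of [9] and the proximal-point viewpoint of [5]. These works do not determine which active structures a given dynamic model can produce.

**Uniform curvature.** Tight DRS rates are known under strong convexity and smoothness [11]. Uniform second-order conditions also give sensitivity bounds independent of the horizon [12]. Problem (2) can violate these assumptions, because outliers contribute no curvature.

**Bounds over all patterns.** Scaled-projection and circuit condition numbers [13, 14] take the worst case over all subsets of coordinates. They do not depend on $r$, and for (4) they always grow exponentially. They therefore cannot separate the three thresholds above. We borrow their basic tool, conformal decomposition [15], and apply it only to patterns that can be optimal.

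**Expansions in non-integer bases.** Sequences that dominate their own shifts, and the Thue–Morse transition among them, are studied by Allouche and Cosnard [16], Komornik and Loreti [17], and Glendinning and Sidorov [18]. The period-doubling idea behind Theorem 4.3 comes from that literature. Its connection with robust smoothing and splitting rates appears to be new.

## 3. Outlier Patterns and the Local Rate

Let $V=\ker A$, let $\Pi$ be the orthogonal projector onto $V$, and let $Z^*$ be the set of minimizers. A feasible $z$ is optimal exactly when $\nabla\rho(z)\in V^\perp$. All minimizers have the same gradient $\zeta^*=(\mu,\lambda,0)$, where $\mu_k=\psi_r(u_k)$ and $\lambda_k=\psi_1(t_k)$. Thus $\mathcal S=Z^*\times\{\zeta^*\}$.

In terms of the impulse response $h_i=HG^iq$, the multipliers satisfy

$$
\mu_k=\sum_{i=0}^{N-k}h_i\lambda_{k+i},\qquad |\mu_k|\le r,\qquad|\lambda_k|\le1. \tag{5}
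$$

Call a residual an *inlier*, *borderline*, or an *outlier* according to whether its modulus is below, at, or above its threshold.

**Constructing Data.** Every solution of (5) occurs for some data. Choose $u,t$ with $\psi_r(u_k)=\mu_k$ and $\psi_1(t_k)=\lambda_k$, and generate $x,y$ from (1). The resulting $z$ is optimal. A residual whose multiplier is at its bound can be made borderline or an outlier, as we choose.

**Local Curvature.** Fix $z^*\in Z^*$. Let $\mathcal T$ be the cone of vectors $w$ that vanish on outliers and on states, and satisfy $w_iz_i^*\le0$ on borderline residuals. Let $D$ be the projection onto $\mathcal T$. It acts coordinatewise, and

$$
\nabla\rho(z^*+v)=\zeta^*+D(v)\quad\text{for small }v.
$$

Put $K=\{v\in V:D(v)=0\}$. Then $Z^*\subset z^*+K$, and the two sets agree near $z^*$. Define

$$
s(z^*)=\inf_{v\in V\setminus K}\frac{\|D(v)\|}{\operatorname{dist}(v,K)}\le1,
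$$

with $s(z^*)=1$ if $K=V$.

**Lemma 3.1.** *There are $c,C>0$, depending only on $\tau$ and $\sigma$, such that*

$$
c\inf_{z^*\in Z^*}s(z^*)^2\le\gamma(y)\le C\inf_{z^*\in Z^*}s(z^*)^2.
$$

*If $z^*$ has no borderline residual, then also $\gamma(y)\le s(z^*)$ for all step sizes.*

See Appendix A for the proof.

## 4. The Exact Rate for the Scalar Model

For model (4), the equation in (5) becomes

$$
\mu_{k+1}=(\mu_k-\lambda_k)/g,\qquad\mu_{N+1}=0. \tag{6}
$$

A *run* of length $\ell$ starts at time $j$ if $|\mu_j|=r$ and $|\lambda_j|=\dots=|\lambda_{j+\ell-1}|=1$. Typically the estimate jumps at time $j$, and then $\ell$ measurements are rejected. By the next accepted measurement, the effect of the jump has shrunk by the factor $g^\ell$. Equation (6) limits how long a run can be.

With the convention $\operatorname{sgn}0=1$, define

$$
F_g(m)=\frac{m-\operatorname{sgn}m}{g},\qquad m_0=r,\qquad m_{j+1}=F_g(m_j).
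$$

The moduli $|m_j|$ follow the tent map $f(t)=|t-1|/g$. The *survival time* of $r$ is

$$
L(r)=\sup\{\ell\ge0:\ m_1,\dots,m_\ell\text{ lie in }[-r,r]\text{ and do not include both endpoints}\}.
$$

For $g=1/3$ one finds $L(1.24)=3$ and $L(1.26)=4$. The orbit of $1.25$ continues $0.75,-0.75,0.75,\dots$, so $L(1.25)=\infty$.

Put $\bar r=1/(1-g)$. For later use,

$$
L(r)=\infty\quad\text{when }1/g\le r<\bar r. \tag{7}
$$

Indeed, $F_g$ then maps the nonzero points of $[-r,r]$ into $(-r,r)$, and $F_g(0)\in[-r,0)$.

Call $r$ *resonant* if $r=\sum_{i<p}\pm g^i\pm g^pr$ for some $p\ge1$ and some choice of signs. For each $g$, only countably many thresholds are resonant.

**Theorem 4.1 (Worst-case rate).** *Consider model (4). If $r\ge\bar r$, then $\inf_N\Gamma_N>0$. If $0<r<\bar r$, choose a positive integer $M$ with $(1-g)r+r/M<1$. For $N\ge M$, put $L=L(r)$, $\ell=\min(N-M,L)$ and $\delta=g^\ell/\sqrt{1-g^2}$.*

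1. *With $c,C>0$ depending only on $g,\tau,\sigma$,*
$$c\,g^{2\min(N,L)}\le\Gamma_N\le C\,g^{2\min(N-M,L)}.$$
2. *If $r$ is not resonant, a single data set has $\gamma(y)\le\delta$ for all step sizes.*
3. *There are data and a starting point such that $\operatorname{dist}(z^j,Z^*)\ge1-j\delta$ for all $j$ and all step sizes. Both $\|y\|_\infty$ and $\operatorname{dist}(\eta^0,\mathcal S)$ are bounded in terms of $g$ alone.*

Part 3 shows that the slow phase affects errors of unit size.

*Proof.* The lower bounds on the gap rest on the following estimate, proved in Appendix B.

**Lemma 4.2.** *Let $\Lambda$ be the length of the longest run, with $\Lambda=0$ if there is none. Every minimizer satisfies $s(z^*)\ge(1-g)\,g^{\min(\Lambda,L(r))}/\sqrt{12}$.*

Since $\Lambda\le N$, Lemma 3.1 gives the lower bound in part 1. If $r\ge\bar r$, then (5) gives $|\mu_k|<r$ for all $k$, so $\Lambda=0$.

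For the upper bounds, set

$$
\mu_{1+i}=m_i\quad(0\le i\le\ell),\qquad
\mu_{\ell+1+i}=m_\ell\max(1-i/M,0)\quad(i\ge0),
$$

and define $\lambda$ by (6). Then $\mu_{N+1}=0$ and $|\lambda_k|=1$ for $k\le\ell$. For $k>\ell$ we have $|\lambda_k|\le(1-g)r+r/M<1$. Construct data from $u_1=r+1$ and $t_k=2\lambda_k$ for $k\le\ell$, with every other residual equal to its multiplier.

Only $u_2,\dots,u_{\ell+1}$ can be borderline. Since $\ell\le L$, the borderline ones share a sign $\epsilon$; take $\epsilon=1$ if there are none. A vector in $K$ has $x_{\ell+1}=0$ and $\epsilon u_k\ge0$ for $2\le k\le\ell+1$. It therefore has $\epsilon x_1\le0$. Let $v\in V$ have states $\epsilon g^{k-1}$. Then

$$
\operatorname{dist}(v,K)\ge1,\qquad\|D(v)\|\le\delta.
$$

Hence $s(z^*)\le\delta$, and Lemma 3.1 completes part 1. If $r$ is not resonant, no residual is borderline, which gives part 2.

For part 3, start at $\eta^0=(z^*+v,\zeta^*)$. The outliers remain at or beyond their thresholds, so $z^1=z^0$ and $\|\zeta^1-\zeta^0\|\le\sigma\delta$. The iteration is nonexpansive in the seminorm $\|\cdot\|_E$ of Appendix A, and $\|z-\tau\zeta\|^2\le\tau\|(z,\zeta)\|_E^2$. Thus, for $j\ge1$,

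$$
\|z^{j+1}-z^j\|\le\sqrt\tau\,\|\eta^j-\eta^{j-1}\|_E\le\sqrt{\tau\sigma}\,\delta\le\delta.
$$

Since $\operatorname{dist}(z^0,Z^*)\ge1$, the claim follows. ∎

**The Slow Thresholds.** By Theorem 4.1, the rate is uniform in $N$ unless $r$ belongs to

$$
B_g=\{r\in(0,\bar r):L(r)=\infty\}.
$$

On this set $\Gamma_N\asymp g^{2N}$. No intermediate behavior occurs.

**Theorem 4.3 (Structure of $B_g$).** *Let $0<g<1$.*

1. *The smallest element of $B_g$ is*
$$r_*(g)=\frac1g\Big(1-\prod_{k\ge0}\big(1-g^{2^k}\big)\Big).$$
2. *If $g>1/2$, then $B_g$ is the union of $[1/g,\bar r)$ and a Lebesgue null set.*
3. *If $g\le1/2$, then $B_g$ is null and has Hausdorff dimension $\log2/\log(1/g)$.*

Appendix C contains the proof. For $g=0.7$, the first slow threshold is about $1.2726$, and every threshold in $[10/7,10/3)$ is slow.

## 5. Singular and Navigation Models

The number $\bar r=1/(1-g)$ is the $\ell_1$ norm of the impulse response of (4). In this form it remains the critical value in every state dimension.

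**Theorem 5.1 (Stable singular models).** *In model (1), suppose that $G$ has spectral radius below one and that infinitely many $h_i$ are nonzero. Put $\bar r=\sum_i|h_i|$.*

1. *If $r\ge\bar r$, then $\inf_N\Gamma_N>0$.*
2. *Every interval $(\bar r-\varepsilon,\bar r)$ contains uncountably many thresholds with the following property. For some $c>0$ and all large $N$, there are data, with $\|y\|_\infty$ bounded independently of $N$, such that $\gamma(y)\le e^{-cN}$ for all step sizes.*

The construction is in Appendix D.

**Constant Velocity.** The singular tracking model of [1, Section 2], with unit time step and unit noise scales, is

$$
p_k=p_{k-1}+\dot p_{k-1},\qquad\dot p_k=\dot p_{k-1}+u_k,\qquad y_k=p_k+t_k. \tag{8}
$$

Here the slow thresholds fill a half-line, which includes the choice $r=1$ of identical losses.

**Theorem 5.2.** *For model (8) and every $r>0.7$, there is $C_r$ such that each horizon admits data with $\gamma(y)\le C_r2^{-N/4}$ for all step sizes.*

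*Proof.* Here $h_i=i$. The equation in (5) says that $\mu_N=\mu_{N+1}=0$ and $\lambda_k=\mu_{k-1}-2\mu_k+\mu_{k+1}$ for $2\le k\le N$. We take $\lambda_1=0$.

Put $M=\lceil2r\rceil$ and $m=\lfloor(N-M)/8\rfloor$. By enlarging $C_r$ we may assume $m\ge2$. For $k\le8m$, set $\mu_k=r-d_k/5$, using the table below and repeating its last eight columns periodically.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $d_k$ | 0 | 6 | 7 | 3 | 4 | 0 | 1 | 0 | 4 | 3 | 0 | 2 | 0 | 3 | 1 | 0 |
| $5\lambda_k$ | 0 | 5 | 5 | −5 | 5 | −5 | 2 | −5 | 5 | 2 | −5 | 4 | −5 | 5 | −1 | −5 |

Continue with $\mu_{8m+i}=r\max(1-i/M,0)$. The table gives $\lambda_k$ for $k<8m$, and $|\lambda_k|\le1/5+1/2$ for $k\ge8m$. Since $r>0.7$, condition (5) holds, and $|\mu_k|=r$ exactly where $d_k=0$. Make every residual whose multiplier is at its bound an outlier.

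Consider $v\in V$ that vanishes on all inliers before time $8m$. Up to that time, its positions start from $p_1=0$, are linear between consecutive zeros of $d$, and vanish at times $7,10,12,15,18,\dots$. These conditions leave one degree of freedom:

$$
(p_6,p_8,p_{11},p_{13},p_{16})=p_6\,\big(1,-1,\tfrac12,-\tfrac12,\tfrac14\big),
\qquad |p_{8m}|=4^{1-m}|p_6|.
$$

The residual $t_{8m}$ and all residuals at later times are inliers, so $K=\{0\}$.

Now take $p_6=1$ and set the positions after time $8m$ to zero. Only the coordinates $t_{8m}$ and $u_{8m+1}$ of $D(v)$ are nonzero. Hence $s(z^*)\le\sqrt2\,4^{1-m}$, and Lemma 3.1 applies. ∎

## 6. Analysis for Random Data

The data above were designed to be hard. The set $B_g$ also governs data drawn from the model itself. Let

$$
x_k^\circ=gx_{k-1}^\circ+w_k,\qquad x_0^\circ=0,\qquad y_k=x_k^\circ+w_k',
$$

where $(w_k)$ and $(w_k')$ are independent i.i.d. sequences. Assume that each of the two laws is a finite mixture of centered nondegenerate Gaussians.

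**Theorem 6.1.** *Fix the step sizes in model (4). If $r\in B_g$ is not resonant, there are constants $0<\alpha\le\beta<\infty$ such that, almost surely, for all large $N$,*

$$
N^{-\beta}\le\gamma(y_1,\dots,y_N)\le N^{-\alpha}.
$$

For $r\notin B_g$ the gap is bounded below, by Theorem 4.1. The proof of Theorem 6.1, in Appendix E, shows that the longest run has order $\log N$.

## 7. Discussion

For the scalar stable model, the local convergence theorem of [1] can be made uniform in the horizon exactly when $r\notin B_g$. The condition number of $A$ cannot detect this distinction. For the stable singular models of Theorem 5.1, the rule $r\ge\sum_i|h_i|$ guarantees a uniform rate, and no smaller cutoff does. The rule has a cost: it keeps every estimated process residual in the quadratic zone, so the smoother loses its special ability to follow jumps.

These results concern iteration (3), with constant step sizes and no state constraints. They give no lower bound for interior point methods or adaptive metrics. We have not determined the exact exponent for random data, or the full set of slow thresholds when $n>1$.

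## Appendix

### A. Proof of Lemma 3.1

**Lower bound.** Let $\|\eta\|_E^2=\langle\eta,E\eta\rangle$, where

$$
E=\begin{pmatrix}I/\tau&-I\\-I&I/\sigma\end{pmatrix}\succeq0.
$$

For one step $\eta\mapsto\eta_+$, put $w=2z_+-z+(\zeta-\zeta_+)/\sigma$. Then $\zeta_+=\nabla\rho(w)$ and

$$
E(\eta-\eta_+)\in(\zeta_++V^\perp)\times\{w-z_+\}.
$$

Subtract the same relation for a second point $\eta'$, and take the inner product with $\eta_+-\eta_+'$. The right side becomes $\langle\zeta_+-\zeta_+',w-w'\rangle$, which is at least $\|\zeta_+-\zeta_+'\|^2$. Therefore

$$
\|\eta_+-\eta_+'\|_E^2\le\|\eta-\eta'\|_E^2-\|(\eta_+-\eta)-(\eta_+'-\eta')\|_E^2-2\|\zeta_+-\zeta_+'\|^2. \tag{9}
$$

In particular, the iteration is nonexpansive in $\|\cdot\|_E$.

Let $z^*$ be the limit of a trajectory and put $s=s(z^*)$. Once $z_+$ is close to $z^*$,

$$
s\operatorname{dist}(z_+,Z^*)\le\|\nabla\rho(z_+)-\zeta^*\|\le\|w-z_+\|+\|\zeta_+-\zeta^*\|.
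$$

Also $\|w-z_+\|\le\|E\|^{1/2}\|\eta-\eta_+\|_E$. Let $d_j$ be the $E$-distance from $\eta^j$ to $\mathcal S$. Applying (9) with $\eta'\in\mathcal S$ gives, for large $j$,

$$
\|E\|^{-1}d_{j+1}^2\le\operatorname{dist}(\eta^{j+1},\mathcal S)^2\le Cs^{-2}(d_j^2-d_{j+1}^2).
$$

Both distances therefore decay with asymptotic factor at most $(1+c's^2)^{-1/2}$, where $c'>0$ depends only on $\tau,\sigma$. This proves the lower bound.

**Upper bounds.** Fix any minimizer $z^*$, put $s=s(z^*)$, and assume $K\ne V$, since otherwise the bounds are trivial. Let $P_K$ be the projection onto $K$. The image of $V$ under $v\mapsto(D(v),v-P_Kv)$ is a finite union of polyhedral cones, and so it is closed. Hence $s$ is positive and is attained at some $v=p+\nu$ with $p=P_Kv$ and $\|\nu\|=1$.

Put $d=D(v)$. The vector $v$ minimizes the $C^1$ function $\|D(\cdot)\|^2-s^2\operatorname{dist}(\cdot,K)^2$ on $V$, so $\Pi d=s^2\nu$. It follows that $\langle d,p\rangle=0$. Each product $d_ip_i$ is nonpositive, so each is zero. Checking the coordinates with $d_i\ne0$ and those with $d_i=0$ separately gives

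$$
D(p+a\nu+bd)=(a+b)d\qquad(0\le a\le1,\ b\ge0). \tag{10}
$$

If no residual is borderline, then $D$ is linear and (10) holds for all real $a,b$.

Consider the points $z=z^*+\varepsilon(p+a\nu)$ and $\zeta=\zeta^*+\varepsilon bd$, with $\varepsilon$ small. By (10), the iteration acts on them as

$$
a_+=a-\tau s^2b,\qquad(1+\sigma)b_+=b+\sigma(2a_+-a), \tag{11}
$$

provided $0\le2a_+-a\le1$ and $b\ge b_+$. These conditions are unnecessary when no residual is borderline. The eigenvalues of (11) are $1-\omega$, where

$$
(1+\sigma)\omega^2-(\sigma+2\tau\sigma s^2)\omega+\tau\sigma s^2=0. \tag{12}
$$

Suppose $4\tau s^2\le\min(1,\sigma)$. The left side of (12) is positive at $0$ and nonpositive at $2\tau s^2$, so there is a root with $0<\omega\le2\tau s^2\le1/2$. The trajectory $a_j=(1-\omega)^j$, $b_j=\omega a_j/(\tau s^2)$ meets both conditions. Thus $\gamma\le2\tau s^2$. If instead $4\tau s^2>\min(1,\sigma)$, the bound $\gamma\le Cs^2$ follows from $\gamma\le1$.

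Finally, suppose no residual is borderline. The left side of (12) is positive at $0$ and at $2$, and the determinant of (11) is $(1-\tau\sigma s^2)/(1+\sigma)\in[0,1)$. So (11) is stable, and small trajectories stay in the linear region. The roots of (12) have product at most $s^2$, so some eigenvalue has modulus at least $1-s$. Since $a_j$ is a fixed linear combination of $b_j$ and $b_{j+1}$, this eigenvalue is visible in $\zeta^j-\zeta^*$. Hence $\gamma\le s$. ∎

### B. Proof of Lemma 4.2

Put $L=L(r)$ and $\ell=\min(\Lambda,L)$. For $w=(\alpha,\beta,0)$, define its *defect* by

$$
e_k=\alpha_k-g\alpha_{k+1}-\beta_k,\qquad\alpha_{N+1}=0. \tag{13}
$$

If $v\in V$ has states $x$, then $\langle w,v\rangle=\langle e,x\rangle$ and $\|v\|\le\sqrt6\|x\|$. Taking $x=e$ gives $\|e\|\le\sqrt6\|\Pi w\|$. We claim that for each $w\in\mathcal T$ there is $w'\in\mathcal T$ with the same defect and

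$$
\|w'\|\le\frac{\sqrt2\,g^{-\ell}}{1-g}\|e\|. \tag{14}
$$

The claim implies the lemma. The polar of $K$ within $V$ is $\Pi\mathcal T$, so $\nu=v-P_Kv$ equals $\Pi w$ for some $w\in\mathcal T$. Then

$$
\|\nu\|^2=\langle w,v\rangle=\langle w',v\rangle\le\langle w',D(v)\rangle\le\frac{\sqrt{12}\,g^{-\ell}}{1-g}\|\nu\|\,\|D(v)\|.
$$

**Decomposition.** Every vector in a subspace is a sum of vectors of minimal support in that subspace, each agreeing with it in sign wherever the summand is nonzero [15]. Apply this to $(\alpha,\beta,e)$ in the subspace defined by (13). For each summand, $(\alpha,\beta,0)$ lies in $\mathcal T$. The summands are of two kinds.

- The part $\alpha$ vanishes, and $\beta_l=-e_l$ at a single index $l$.
- The part $\alpha$ is supported on an interval $k<i\le l$, where $\alpha_i=\alpha_lg^{l-i}$. One of $\beta_l,e_l$ equals $\alpha_l$. If $k\ge1$, one of $\beta_k,e_k$ equals $-\alpha_lg^{l-k}$. All other entries vanish.

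Discard the summands with zero defect. Keep those with $e_l\ne0$; their entries at index $i\le l$ are at most $g^{l-i}|e_l|$ in modulus. Each remaining summand has its whole defect at its left end $k$ and has $\beta_l\ne0$. We replace these summands one at a time.

**Replacement.** Let $j\le k$ be the last index at which $t_j$ is an inlier or $u_j$ is not. Put $j=0$ if there is no such index.

Suppose $j=0$ or $t_j$ is an inlier. Use $\alpha_i=e_kg^{k-i}$ for $j<i\le k$, together with $\beta_j=-e_kg^{k-j}$ if $j\ge1$. This vector is supported on inliers and has the required defect.

Otherwise, a run starts at $j$ and covers time $k$. If some $t_i$ with $k<i<l$ is an inlier, shorten the summand at the first such $i$: set $\beta_i=\alpha_i$, delete all later entries, and rename $i$ as $l$. The run now covers $j,\dots,l-1$, so $l-k\le\Lambda$. Moreover, $\alpha$ has one strict sign on $(k,l]$. By the definition of $\mathcal T$, the values $\mu_{k+1},\dots,\mu_l$ cannot include both $r$ and $-r$.

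We show that $l-k\le L$. Assume $L<\infty$. A run exists, so $r<\bar r$, and (7) gives $r<1/g$. By symmetry, take $\mu_j=r$. Along the run, $|\mu_i-\lambda_i|\le gr<1$, which forces $\lambda_i=\operatorname{sgn}\mu_i$. Thus $\mu_{j+i}=m_i$ for $0\le i\le l-j$.

If $|m_{L+1}|>r$, this gives $l-j\le L$. Otherwise both endpoints occur among $m_1,\dots,m_{L+1}$, so the first return to an endpoint is $m_p=-r$. No earlier term is zero, because $|F_g(0)|>r$. Since $F_g$ is odd away from zero, $m_{i+p}=-m_i$ for all $i$, and $L=2p-1$. Any $2p$ consecutive terms contain both endpoints, so again $l-k\le L$.

**Summation.** Each replacement has entries of modulus at most $g^{k-i}|e_k|$ at index $i$, and vanishes beyond $k+\ell$. The defects of the summands add without cancellation. The total $w'=(\alpha',\beta',0)$ therefore satisfies

$$
|\alpha_i'|,\ |\beta_i'|\le\sum_{k\ge i-\ell}g^{k-i}|e_k|.
$$

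Young's convolution inequality gives (14). ∎

### C. Proof of Theorem 4.3

**The threshold $r_*$ is slow.** Define the Thue–Morse signs by $\theta_0=1$, $\theta_{2j}=\theta_j$ and $\theta_{2j+1}=-\theta_j$. Put $S_j(g)=\sum_{i\ge0}\theta_{j+i}g^i$. Then

$$
S_j=\theta_j+gS_{j+1},\qquad S_{2j}(g)=(1-g)S_j(g^2),\qquad S_0=\prod_{k\ge0}(1-g^{2^k})>0.
$$

For odd $j$, these identities give $\theta_jS_j\ge1/(1+g)>S_0$. The middle identity extends $\theta_jS_j>S_0$ to all $j\ge1$ by induction. Hence $F_g(S_j)=S_{j+1}$, and the orbit of $r_*=-S_1$ is $m_j=-S_{j+1}$.

We have $0<r_*<\min(1/g,\bar r)$, and $f$ maps $(S_0,r_*]$ into $[0,r_*)$. By induction, $|m_j|<r_*$ for all $j\ge1$. Thus $r_*\in B_g$.

**No smaller threshold is slow.** Call $a>0$ *trapped for $g$* if $a\le|F_g^j(a)|\le(1-a)/g$ for all $j\ge0$. Put $P_i(g)=\prod_{k<i}(1-g^{2^k})$. We prove by induction on $i$, for all $g$ at once, that the orbit of a trapped $a\ge P_i(g)$ contains $-a$.

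A trapped point satisfies $a\le1/(1+g)$, so the case $i=0$ is vacuous. If $a=1/(1+g)$, then $F_g(a)=-a$. Otherwise we use the identity

$$
F_g^2(m)=(1-g)\,F_{g^2}\!\Big(\frac m{1-g}\Big)\qquad(0<|m|<1). \tag{15}
$$

Put $a'=a/(1-g)$ and $r'=(1-a')/g^2$. Then

$$
P_{i-1}(g^2)\le a'<\frac1{1-g^2},\qquad r'<r_*(g^2)<\frac1{1-g^2}.
$$

By (15), $|a'-1|/g^2\ge a'$. Since $(a'-1)/g^2<a'$, this forces $a'\le r'$.

Suppose $F_{g^2}^j(a')=F_g^{2j}(a)/(1-g)$ and that this number has modulus in $[a',r']$. Since $(1-g)r'<1$, identity (15) extends the equality to $j+1$. The new modulus is at least $a'$ because $a$ is trapped. It is at most $\max\{r',(r'-1)/g^2\}=r'$. So $a'$ is trapped for $g^2$, and the induction hypothesis applies.

Now let $r<r_*$ and suppose $|m_j|\le r$ for all $j$. Put $a=1-gr>S_0$. Then $|m_j|\ge a$ for all $j$, since otherwise $|m_{j+1}|>r$. Also $F_g^{j+1}(a)=-m_j$. Thus $a$ is trapped, and it exceeds some $P_i(g)$. Its orbit contains $-a$, so $m_p=-r$ and $m_{2p}=r$ for some $p$. Therefore $L(r)<\infty$, proving part 1.

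**Measure.** Fix $r_0<1/g$, and let $X$ be the compact set of points whose $f$-orbits stay in $[0,r_0]$. It contains $B_g\cap(0,r_0]$, and $f(X)\subset X$. Since $f^2(1)=1/g$, the set $X$ lies at some distance $\delta>0$ from $1$. It contains no interval, because $f$ would expand that interval indefinitely.

By compactness, the density of $X$ in intervals of radius $\delta$ centered in $X$ is bounded away from one. For $t\in X$, the map $f^j$ sends $(t-\delta g^j,t+\delta g^j)$ affinely onto such an interval. So $X$ has no density point and is null. Together with (7), this proves part 2 and the first claim of part 3.

**Dimension.** Let $g\le1/2$. Every $r\in B_g$ equals $\sum_j\operatorname{sgn}(m_j)g^j$. Hence $B_g$ is covered by $2^j$ intervals of length $2\bar rg^j$, which gives the upper bound.

For the lower bound, fix $p\ge2$. Consider sign sequences $\epsilon$ consisting of $2p$ plus signs, one minus sign, and then arbitrary nonconstant blocks of length $p$. On sequences that are not eventually constant, the sum $\sum_j\epsilon_jg^j$ has sign $\epsilon_0$ and is strictly increasing in lexicographic order. The orbit of $r=\sum_j\epsilon_jg^j$ is therefore obtained by shifting $\epsilon$. Every proper shift begins with fewer than $2p$ equal signs, so $|m_j|<r$ for $j\ge1$, and $r\in B_g$.

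These thresholds form an affine copy of a self-similar set with $2^p-2$ maps of ratio $g^p$. The open set condition holds with $(-\bar r,\bar r)$. By [19], the dimension is $\log(2^p-2)/(p\log(1/g))$. Let $p\to\infty$. ∎

### D. Proof of Theorem 5.1

If $r\ge\bar r$, then (5) makes every $u_k$ an inlier. Stability bounds the norm of $v\in V$ by a constant times the norm of its $u$-part. So $s(z^*)$ is bounded below, and Lemma 3.1 gives part 1.

For part 2 we use the estimates

$$
|h_i|\le C\varrho^i,\qquad\max_{0\le l<n}|h_{i+l}|\ge c_0^{\,i+1}, \tag{16}
$$

which hold for some $\varrho,c_0\in(0,1)$. The second follows from Cayley–Hamilton. No $n$ consecutive terms vanish, and from index $n$ on the sequence obeys a recurrence of order at most $n$ that can be run backwards. For an infinite sequence $\lambda$ with entries in $[-1,1]$, write $\mu_k(\lambda)=\sum_{i\ge0}h_i\lambda_{k+i}$.

**A periodic background.** There is a periodic sign sequence $\pi$ such that $(h_i\pi_{k+i})_i$ takes both signs infinitely often, for every $k$. If $h$ itself takes both signs infinitely often, use $\pi\equiv1$. Otherwise alternate blocks of $n$ plus signs and $n$ minus signs.

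By periodicity, there are $J$ and $\delta>0$ such that, for every $k$, the first $J$ of these products include two that are at least $\delta$ and two that are at most $-\delta$. Consequently,

$$
|\mu_k(\lambda)|\le\bar r-\delta\quad\text{if }\lambda_i\in\{\pi_i,0\}\text{ for all but at most one }i\in[k,k+J). \tag{17}
$$

**Choice of threshold.** We may assume $\varepsilon<\delta$. Set $\lambda_{1+i}=\operatorname{sgn}h_i$ for $i<I$, and $\lambda_k=\pi_k$ for $k>I$. For large $I$ we have $\mu_1(\lambda)>\bar r-\varepsilon$. By (17), the maximum of $|\mu_k(\lambda)|$ is attained only at indices $k\le I$. Shift $\lambda$ and $\pi$ so that the last maximizer becomes index $1$, and negate both if necessary. Then

$$
\mu_1(\lambda)>\bar r-\varepsilon,\qquad\mu_1(\lambda)>|\mu_k(\lambda)|\quad(2\le k\le I). \tag{18}
$$

These finitely many strict inequalities survive arbitrary changes, within $[-1,1]$, of the entries beyond some index $I'\ge I+J+n$.

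For $j\ge1$, choose $i_j\in[jI',jI'+n)$ with $|h_{i_j}|\ge c_0^{\,jI'+1}$. Reset the sign $\lambda_{1+i_j}$ so that $h_{i_j}\lambda_{1+i_j}$ is positive for $j\equiv0\pmod3$ and negative for $j\equiv1\pmod3$. Choose it freely for the remaining $j$. The resulting values $r=\mu_1(\lambda)$ form an uncountable subset of $(\bar r-\varepsilon,\bar r)$. Fix one of them.

**Finite horizon.** Set $\lambda_k=0$ for $k>N$. This changes $\mu_1$ by $O(\varrho^N)$. For a small constant $c_1>0$, take $j=3\lfloor c_1N\rfloor$. When $N$ is large, $i_{j+1}<N$, and both $|h_{i_j}|$ and $|h_{i_{j+1}}|$ exceed the truncation error.

Moving $\lambda_{1+i_j}$ inward decreases $\mu_1$, and moving $\lambda_{1+i_{j+1}}$ inward increases it. We can therefore place both strictly inside $(-1,1)$ and restore $\mu_1=r$. By (17) and (18), $|\mu_k|<r$ for all $k\ge2$.

Construct data with $u_1=r+1$, with $t_k=2\lambda_k$ wherever $|\lambda_k|=1$, and with all other residuals equal to their multipliers. These data are bounded by stability. No residual is borderline, and $K=\{0\}$. The vector $v\in V$ with $u$-part $(1,0,\dots,0)$ gives

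$$
s(z^*)\le|h_{i_j}|+|h_{i_{j+1}}|\le e^{-cN}.
$$

Lemma 3.1 finishes the proof. ∎

### E. Proof of Theorem 6.1

Constants in this proof may depend on $g$, $r$ and the noise laws.

**Size of the estimate.** Let $Y=\|y\|_\infty$, and suppose a minimizer has $x_k>Y+1$ on a maximal interval $[j,l]$. Then $\mu_j>0$, and $\lambda_k=-1$ on the interval. By (6), $\mu_{k+1}>\mu_k+1$ there. Hence $l<N$, $l+1-j<r$, and $x_{k+1}>gx_k$ for $j\le k\le l$. The same argument applies to negative states, so

$$
\|x\|_\infty\le g^{-r}(Y+1).
$$

Almost surely, for large $N$, all minimizers therefore satisfy $\|x\|_\infty\le X:=C\log N$.

**Runs are short.** Suppose a run of length $\ell=\lceil C_1\log N\rceil$ starts at $j$. Since $r$ is not resonant, $u_k=\mu_k$ for $j<k<j+\ell$. Let $\tilde x_j$ be the integer nearest to $x_j$, let $\tilde\mu_j=\mu_j$, and define

$$
\tilde\mu_{k+1}=\psi_r\Big(\frac{\tilde\mu_k-\operatorname{sgn}(y_k-\tilde x_k)}g\Big),\qquad
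\tilde x_{k+1}=g\tilde x_k+\tilde\mu_{k+1}.
$$

By induction, $\tilde\mu_k=\mu_k$ and $|\tilde x_k-x_k|\le1/2$ along the run. So $|y_k-\tilde x_k|\ge1/2$ at all $\ell$ times.

There are $O(N\log N)$ possible triples $(j,\tilde\mu_j,\tilde x_j)$. For a fixed triple, $\tilde x_k$ depends only on earlier observations. For large $N$ it is bounded by $1+r/(1-g)$ on the second half of the interval.

Expanding $x_k^\circ$ and using Jensen's inequality gives

$$
\mathbb E\exp\Big((1-g)\sum_{k=j}^{j+\ell-1}|x_k^\circ|\Big)\le\big(\mathbb Ee^{|w_1|}\big)^\ell.
$$

Thus, outside an event of probability $e^{-\ell}$, at least three quarters of these $|x_k^\circ|$ are below a fixed constant. Condition on $x^\circ$. At any time when both $x_k^\circ$ and $\tilde x_k$ obey their bounds, the event $|y_k-\tilde x_k|<1/2$ has probability at least $c>0$ given the past. A fixed triple therefore produces the run with probability at most $e^{-\ell}+(1-c)^{\ell/4-1}$.

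For large $C_1$, a union bound and Borel–Cantelli give $\Lambda=O(\log N)$ almost surely. Lemmas 4.2 and 3.1 then give $\gamma\ge N^{-\beta}$.

**Locality of the multipliers.** Index a time window by $-W,\dots,W$. Consider two solutions of the optimality equations on this window, with the same observations and with states bounded by $X$. Their boundary values may differ. Write $\Delta$ for their difference and put $\Phi_k=\Delta x_k\,\Delta\mu_{k+1}$. By (6),

$$
g(\Phi_k-\Phi_{k-1})=\Delta\mu_k\Delta u_k+\Delta\lambda_k\Delta t_k\ge(\Delta\lambda_k)^2.
$$

If $\Delta x_k$ and $\Delta\mu_{k+1}$ are both positive, monotonicity of clipping gives $\Delta x_{k+1}>0$ and $\Delta\mu_{k+2}\ge\Delta\mu_{k+1}/g$. Iterating to the right shows that $\Delta\mu_{k+1}\le2rg^{W-k}$.

If $\Delta x_k>0>\Delta\mu_{k+1}$, then $\Delta\mu_k<0$ and $\Delta x_{k-1}>\Delta x_k/g$. Iterating to the left shows that $\Delta x_k\le2Xg^{W+k}$.

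The other sign cases are symmetric. Hence $|\Phi_k|\le4rXg^{W-|k|}$, and

$$
|\Delta\lambda_k|\le C\sqrt X\,g^{W/4}\qquad(|k|\le W/2). \tag{19}
$$

**A set of slow windows.** Put $\ell=\lfloor W/8\rfloor$, and consider the smoothing problem on the window alone. Set $\mu_k=m_k$ for $0\le k\le\ell$, and let $\mu$ go linearly to zero over $M$ steps on each side, with $M$ as in Theorem 4.1. Take $u_0=r+1$ and $t_k=2\lambda_k$ for $0\le k<\ell$, with all other residuals equal to their multipliers. Those other residuals are inliers.

Perturb this solution in three ways, using a small constant $\delta$:

- Move each $x_k$ with $k\notin[0,\ell]$ by at most $\delta$.
- Add $ag^k$ to $x_k$ for $0\le k\le\ell$, where $|a|\le\delta$.
- Move each $t_k$ with $0\le k<\ell$ by at most $\delta$.

Recompute $u$ and $\mu$, set $t_k=\mu_k-g\mu_{k+1}$ for $k\notin[0,\ell)$, and put $y=x+t$. The residuals $u_1,\dots,u_\ell$ are unchanged. All others keep their type, with a margin independent of $W$. Each perturbed point is therefore optimal for its own data.

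Let $\mathcal Y$ be the set of these data. Their entries are bounded independently of $W$. On the indices outside $[0,\ell)$, the linear part of the map $x\mapsto y$ is the Hessian of

$$
\tfrac12\sum_{k\notin[0,\ell)}x_k^2+\tfrac12\sum_{k\notin[0,\ell]}(x_k-gx_{k-1})^2,
$$

which has determinant at least one. The coordinate $x_\ell$ ranges over an interval of length $2\delta g^\ell$, and the observations on $[0,\ell)$ vary freely with the $t_k$. Hence

$$
\operatorname{vol}\mathcal Y\ge(2\delta)^{2W+1}g^\ell.
$$

Almost surely $\sum_{k\le N}(x_k^\circ)^2\le CN$ for large $N$. Split the record into disjoint windows of length $2W+1$. At least half of them have $\sum(x_k^\circ)^2=O(W)$. Given $x^\circ$, their observations are independent, and each of these windows falls in $\mathcal Y$ with probability at least $e^{-C_2W}$. Take $W=\lfloor(\log N)/(2C_2)\rfloor$. By Borel–Cantelli, almost surely some window falls in $\mathcal Y$ for every large $N$.

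**Transfer to the full problem.** On such a window, let $x$ be the local solution just constructed and let $x'$ be any minimizer of the full problem. The local residuals $t_{-1}$ and $t_{\ell+1}$ are inliers with a fixed margin. By (19),

$$
|x_{-1}'-x_{-1}|+|x_{\ell+1}'-x_{\ell+1}|=o(g^\ell).
$$

Fix the two boundary states at $x'_{-1}$ and $x'_{\ell+1}$, and minimize over the states at times $0,\dots,\ell$. Consider the candidate

$$
x_k+g^{k-\ell}\,\frac{g\,(x_{\ell+1}'-x_{\ell+1})}{1+g^2},\qquad0\le k\le\ell.
$$

It leaves $u_1,\dots,u_\ell$ unchanged and moves the other residuals by $o(1)$, so every residual keeps its type. It also leaves $gu_{\ell+1}+t_\ell$ unchanged, so it satisfies (6) at times $0,\dots,\ell$. The inliers $u_1,\dots,u_\ell,t_\ell$ make the objective strictly convex near the candidate. It is therefore the unique minimizer of this subproblem, and it equals $x'$ on $[0,\ell]$.

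In the full problem, then, $u_0,t_0,\dots,t_{\ell-1}$ are outliers and $u_1,\dots,u_\ell,t_\ell$ are inliers. Every vector in $K$ has zero state at window time $0$. Let $v\in V$ have zero states before that time and states $g^k$ from then on. It has $\operatorname{dist}(v,K)\ge1$ and $\|D(v)\|\le g^\ell/\sqrt{1-g^2}$. Since $\ell\ge c\log N$, Lemma 3.1 gives $\gamma\le N^{-\alpha}$ for some $\alpha>0$ and all large $N$. ∎
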